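\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Heavy Tails in Bayesian Optimization\\ with Q-Exponential Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) with a $q$-exponential surrogate is known to have regret $O((\log T)^{1/q}\sqrt{T\gamma_T})$ on a finite domain $\X$, provided the surrogate's tail probabilities are valid given the data. We show that, under the same hypothesis, $q$ need not enter the rate at all. With Gaussian noise, any valid integrable tail bound around the Gaussian process (GP) posterior improves itself to a Gaussian one. A narrower upper confidence bound therefore attains the GP-UCB bound, including its leading constant, for every $q$. An elimination rule attains $O(\sqrt{Td(T)\log(|\X|/\delta)})$, where the effective dimension $d(T)$ is $O(\gamma_T)$. We also study what happens when the tail assumption is placed on the prior alone. For $q\le1$ the worst-case regret is then $\tilde\Theta(\gamma_T\sqrt T)$, and for every $q\le2$ it exceeds $\sqrt{T\gamma_T}$ by a polynomial factor, whatever the algorithm.
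\end{abstract}

\section{Introduction}
\label{sec:intro}

In Bayesian optimization (BO), a surrogate model of an unknown objective $f$ determines where $f$ is evaluated next. Most regret guarantees for a random objective assume that it is exactly a Gaussian process (GP). On $N$ points, GP-UCB then has regret $O(\sqrt{T\gamma_T\log(NT/\delta)})$ with probability $1-\delta$, where $\gamma_T$ is the maximum information gain \cite{srinivas}. We ask how much of this guarantee survives when only a heavy tail bound is available.

Suwandi, Lin, Yin and Zoubir \cite{suwandi} keep the GP posterior formulas but give the predictive a $q$-exponential shape, $0<q\le2$. Assuming that its tail probabilities are valid, they prove that their rule $q$-UCB has regret $O(\log^{1/q}(NT/\delta)\sqrt{T\gamma_T})$. We know of no better bound under that assumption. For exactly Gaussian priors, $\log T$ can be removed from the expected regret on finite domains \cite{takeno}, and smooth kernels allow regret $\tilde O(\sqrt T)$ \cite{iwazaki,zheng}. For objectives of bounded norm in a reproducing kernel Hilbert space (RKHS), elimination achieves $\tilde O(\sqrt{T\gamma_T})$ \cite{camilleri,liscarlett}, which is nearly optimal for general kernels \cite{ma}. Other robust analyses concern heavy-tailed rewards \cite{chowdhury,zhang} or tempered posteriors \cite{liluo}.

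Two questions remain. The first is whether the extra factor $(\log T)^{1/q-1/2}$, which \cite{suwandi} interprets as the cost of heavy tails, has to be paid. The second is whether the guarantee extends to objectives drawn from a heavy-tailed prior, for which validity of the predictive is not known in advance. We answer both in the negative:
\begin{itemize}
\item We prove that the assumption of \cite{suwandi} forces Gaussian predictive tails, up to a constant shift (\S~\ref{sec:surrogate}). A first-moment condition is enough, so polynomial tail bounds are also covered.
\item We remove the extra factor by changing only the width of $q$-UCB. With elimination we remove the whole factor $(\log T)^{1/q}$ and replace $\gamma_T$ by the effective dimension. If the tail bound holds only on average over the data, the cost of heavy tails moves inside the effective dimension (\S~\ref{sec:acquisition}).
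\item For priors with $q$-exponential tails we prove an upper bound $\tilde O(\gamma_T\sqrt T)$ and a worst-case lower bound $\tilde\Omega(\gamma_T^{\alpha}\sqrt T)$, where $\alpha=\min\{1,\frac12+\frac1{2q}\}$. The two match for $q\le1$ (\S~\ref{sec:priors}).
\end{itemize}

Section~\ref{sec:background} fixes the model and the assumptions, and Section~\ref{sec:method} contains the results and their proofs. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} states what is left open.

\section{Background}
\label{sec:background}

\subsection{Bayesian Optimization (BO)}

As in \cite{suwandi}, the domain $\X$ is finite (\textbf{A1}) and we observe $y_t=f(x_t)+\varepsilon_t$. The $\varepsilon_t$ are i.i.d.\ $\mathcal N(0,\lambda)$ with $\lambda>0$ and are independent of the random objective $f$. The regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$, where $x^*$ maximizes $f$. Let $N=|\X|\ge2$. The kernel satisfies $0<k(x,x)\le1$ and has Gram matrix $K$ on $\X$. We write $k(x,x')=\phi_x^\top\phi_{x'}$ with $\phi_x\in\R^N$.

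A design $A=(x_1,\dots,x_t)$ is a sequence of points, with repetitions allowed. It has Gram matrix $K_A$, kernel vector $k_A(x)$ and weights $w=w_A(x)=(K_A+\lambda I)^{-1}k_A(x)$. Given the data $\calD_t=(x_i,y_i)_{i\le t}$, the GP formulas are $\mu_t(x)=w^\top y$ and
\begin{equation}
\sigma_t^2(x)=\phi_x^\top\Bigl(I+\lambda^{-1}\sum_i\phi_{x_i}\phi_{x_i}^\top\Bigr)^{-1}\phi_x
=\Bigl\|\phi_x-\sum_iw_i\phi_{x_i}\Bigr\|^2+\lambda\|w\|^2 .
\label{eq:var}
\end{equation}
We use these formulas without assuming that $f$ is Gaussian. The true posterior of $f$ is given by Bayes' rule and does not depend on the policy that collected $\calD_t$.

Let $\gamma_T=\max_{|A|=T}\frac12\log\det(I+K_A/\lambda)$ and $C_1=8/\log(1+1/\lambda)$. Every sequence of queries satisfies \cite[Lemmas~5.3 and 5.4]{srinivas}
\begin{equation}
\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T/4 .
\label{eq:potential}
\end{equation}
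The effective dimension (cf.\ \cite{camilleri,ma}) is
\[
d(n)=\max_\xi\tr\bigl(H_\xi(I+H_\xi)^{-1}\bigr),\qquad H_\xi=\frac n\lambda\sum_x\xi(x)\phi_x\phi_x^\top ,
\]
where $\xi$ ranges over probability distributions on $\X$. It is nondecreasing in $n$ and at most $N$. For $\delta\in(0,1)$ we put
\[
\Lambda_t=2\log\frac{\pi^2Nt^2}{6\delta},\qquad L=2\log\frac{3N}{\delta}.
\]
A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(NT/\delta)$.

\subsection{The $q$-Exponential Tail Assumption}

Fix $q\in(0,2]$. A standard $q$-exponential variable has the law of $\operatorname{sgn}(Z)|Z|^{2/q}$, where $Z\sim\mathcal N(0,1)$. The surrogate of \cite{suwandi} assigns this law to $(f(x)-\mu_t(x))/\sigma_t(x)$ given $\calD_t$, and the analysis assumes that the resulting tail bound is valid.
\begin{itemize}
\item[(\textbf{A2})] For every data set $\calD_t$, every $x$ and every $s\ge0$,
\[
\Pr\bigl(|f(x)-\mu_t(x)|>s\,\sigma_t(x)\mid\calD_t\bigr)\le e^{-s^q/2}.
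\]
\end{itemize}

\begin{proposition}[Regret of $q$-UCB \cite{suwandi}]
\label{prop:source}
Under (\textbf{A1}) and (\textbf{A2}), the rule that maximizes $\mu_{t-1}+\Lambda_t^{1/q}\sigma_{t-1}$ has $R_T\le2\Lambda_T^{1/q}\sqrt{C_1T\gamma_T}$ with probability at least $1-\delta$.
\end{proposition}

We also study two other forms of the assumption, each with a scale $\kappa\ge1$. The first averages over the data. With $\kappa=1$ it follows from (\textbf{A2}), and a bound of this type is all that the proof of Proposition~\ref{prop:source} uses. The second is the usual sub-Weibull condition on the prior.
\begin{itemize}
\item[(\textbf{A3})] For every policy, every $t\ge0$, every $x$ and every $u\ge1$,
\[
\Pr\bigl(|f(x)-\mu_t(x)|>\kappa u^{1/q}\sigma_t(x)\bigr)\le2e^{-u/2}.
\]
\item[(\textbf{A4})] For every $v\in\R^{\X}$ and $p\ge2$, we have $\|v^\top f\|_{L_p}\le\kappa p^{1/q}\|v\|_K$, where $\|v\|_K^2=v^\top Kv$.
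\end{itemize}

\section{Bayesian Optimization under $q$-Exponential Tails}
\label{sec:method}

We first sharpen the tail bound itself (\S~\ref{sec:surrogate}), then turn it into regret bounds (\S~\ref{sec:acquisition}), and finally treat (\textbf{A4}) (\S~\ref{sec:priors}). Assumption (\textbf{A1}) is in force throughout.

\subsection{The Surrogate}
\label{sec:surrogate}

Integrating (\textbf{A2}) over $s$ gives
\begin{equation}
\bigl|\E[f(x)\mid\calD_t]-\mu_t(x)\bigr|\le c\,\sigma_t(x)\qquad\text{for all }\calD_t\text{ and }x,
\label{eq:mean}
\end{equation}
with $c=2^{1/q}\Gamma(1+1/q)$. Any other integrable tail bound gives the same inequality with its own constant. A heavy posterior tail would let one extreme observation move the true posterior mean far from the linear GP update, which Eq.~\eqref{eq:mean} forbids. The next lemma makes this quantitative.

\begin{lemma}[Self-improving tail bound]
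\label{lem:tail}
Assume Eq.~\eqref{eq:mean} and let $\bar c=c\sqrt{1+1/\lambda}$. For every $\calD_t$, $x$ and $s\ge0$, the variable $U=(f(x)-\mu_t(x))/\sigma_t(x)$ satisfies
\[
\Pr(U>s+\bar c\mid\calD_t)\le e^{-s^2/2},\qquad \Pr(-U>s+\bar c\mid\calD_t)\le e^{-s^2/2}.
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\calD_t$. Write $\mu=\mu_t(x)$, $\sigma=\sigma_t(x)$ and $\eta=\sigma^2/\lambda\in(0,1/\lambda]$. Append one more observation $y'$ at $x$ and put $b=\sigma(y'-\mu)/\lambda$, which ranges over $\R$ with $y'$. As a function of $U$, the likelihood of $y'$ is proportional to $e^{bU-\eta U^2/2}$. The function
\[
M(b)=\E\,e^{bU-\eta U^2/2}
\]
is positive, finite and smooth, and $(\log M)'(b)$ is the true updated mean of $U$. The updated GP mean and standard deviation are $\mu+\sigma b/(1+\eta)$ and $\sigma/\sqrt{1+\eta}$. For the enlarged data set, Eq.~\eqref{eq:mean} therefore reads
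\[
\Bigl|(\log M)'(b)-\frac b{1+\eta}\Bigr|\le\frac c{\sqrt{1+\eta}} .
\]
Hence $\log M(b)=b^2/(2(1+\eta))+r(b)$, where $r$ is Lipschitz with constant $c/\sqrt{1+\eta}$.

Let $Z\sim\mathcal N(0,1)$ be independent of $U$. Since $\E_Ze^{\sqrt\eta ZU}=e^{\eta U^2/2}$, Tonelli's theorem gives $\E e^{\theta U}=\E M(\theta+\sqrt\eta Z)$ for all $\theta\in\R$. The identity
\[
-\frac{(b-\theta)^2}{2\eta}+\frac{b^2}{2(1+\eta)}=\frac{\theta^2}2-\frac{(b-(1+\eta)\theta)^2}{2\eta(1+\eta)}
\]
turns this into
\[
\E e^{\theta U}=e^{\theta^2/2}\sqrt{1+\eta}\;\E\exp r\bigl((1+\eta)\theta+\sqrt{\eta(1+\eta)}\,Z\bigr).
\]
At $\theta=0$ both sides equal $1$. The Lipschitz bound on $r$ then gives $\E e^{\theta U}\le\exp(\theta^2/2+c\sqrt{1+\eta}\,|\theta|)$. Chernoff's bound with $\theta=\pm s$ finishes the proof.
\end{proof}

\begin{remark}[Linear posterior means]
The identity for $(\log M)'$ is Tweedie's formula \cite{efron}. It is classical that an exactly linear posterior mean characterizes Gaussian priors \cite{diaconis}, and near-linearity gives closeness to a Gaussian in the L\'evy metric \cite{barnes}. Lemma~\ref{lem:tail} instead allows a deviation $c$ of any size and controls the far tail, which is what a regret bound needs. It uses Eq.~\eqref{eq:mean} at data sets that are very unlikely to occur, so it does not apply under (\textbf{A3}) alone.
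\end{remark}

\subsection{The Acquisition}
\label{sec:acquisition}

\subsubsection{Upper Confidence Bound}

By Lemma~\ref{lem:tail}, the parameter $q$ only has to enter the width additively.

\begin{theorem}[Regret bound with a narrower width]
\label{thm:ucb}
Assume (\textbf{A2}), or only Eq.~\eqref{eq:mean}. Let $x_t$ maximize $\mu_{t-1}+\rho_t\sigma_{t-1}$ with $\rho_t=\sqrt{\Lambda_t}+\bar c$. With probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le\bigl(\sqrt{\Lambda_T}+\bar c\bigr)\sqrt{C_1T\gamma_T}.
\]
\end{theorem}

\begin{proof}
Condition on $\calD_{t-1}$, which determines $x_t$. Consider the event $f(x_t)<\mu_{t-1}(x_t)-\rho_t\sigma_{t-1}(x_t)$ and the $N-1$ events $f(x)>\mu_{t-1}(x)+\rho_t\sigma_{t-1}(x)$ for $x\ne x_t$. By Lemma~\ref{lem:tail}, each has probability at most $e^{-\Lambda_t/2}=6\delta/(\pi^2Nt^2)$. With probability at least $1-\delta$, none occurs in any round. The choice of $x_t$ then gives $f(x^*)-f(x_t)\le2\rho_t\sigma_{t-1}(x_t)$. Sum over $t$ and apply the Cauchy--Schwarz inequality with Eq.~\eqref{eq:potential}.
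\end{proof}

For $c=0$ this is the GP-UCB bound of \cite{srinivas}. For every fixed $q$, its ratio to that bound tends to $1$.

\subsubsection{Phased Elimination}

To remove the remaining $\log T$, and to cover (\textbf{A3}), we use phased elimination \cite{camilleri,liscarlett}. Its designs come from the exchange argument for D-optimal designs; see \cite{madan}.

\begin{lemma}[Designs with small variance]
\label{lem:design}
Let $\emptyset\ne S\subseteq\X$, let $n,m\ge1$ be integers, and put $\lambda'=\lambda/m$. Choose $A\in S^n$ so that no replacement of a single point by a point of $S$ increases $\det(K_A+\lambda'I)$. Let $s^2$ be the largest GP variance on $S$ after $A$ has been queried $m$ times. Then
\[
s^2\le\frac{C_1\gamma_n}{4n},\qquad\text{and}\qquad s^2\le\frac{2\lambda\,d(mn)}{mn}\quad\text{if }n\ge2d(mn).
\]
Moreover, $\lambda\,d(n)\le C_1\gamma_n/2$.
\end{lemma}

\begin{proof}
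By Eq.~\eqref{eq:var}, repeating $A$ $m$ times has the same effect on variances as replacing $\lambda$ by $\lambda'$. Let $v_i$ be the variance at $x_i$ given the other points of $A$, at noise level $\lambda'$. The Schur complement formula gives
\[
\det(K_A+\lambda'I)=(\lambda'+v_i)\det(K_{A\setminus i}+\lambda'I).
\]
Thus $x_i$ maximizes the variance given $A\setminus i$ over $S$. Adding a point cannot increase a variance, so $v_i\ge s^2$.

The variance at $x_i$ given $x_1,\dots,x_{i-1}$, at noise level $\lambda\ge\lambda'$, is at least $v_i$. The first bound now follows from Eq.~\eqref{eq:potential}. The matrix $K_A(K_A+\lambda'I)^{-1}$ has diagonal entries $v_i/(\lambda'+v_i)$ and trace at most $d(mn)$. Hence $ns^2\le(\lambda'+s^2)\,d(mn)$, which gives the second bound.

For the last claim take $S=\X$ and $m=1$. Put $H=\lambda^{-1}\sum_i\phi_{x_i}\phi_{x_i}^\top$ and let $H'=H_\xi$ attain $d(n)$. Then
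\[
d(n)\le\tr\bigl((H+H')(I+H+H')^{-1}\bigr)\le\tr\bigl((H+H')(I+H)^{-1}\bigr)\le2ns^2/\lambda ,
\]
and the first bound applies.
\end{proof}

Algorithm~\ref{alg:pe} counts each observation of the current phase $m$ times. This shrinks the heavy-tailed part of the error in exchange for a Gaussian term. Reducing the regularization plays a similar role for objectives of large RKHS norm in \cite{iwazakitakeno}.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Reweighted phased elimination}
\label{alg:pe}
\KwIn{Horizon $T$, confidence $\delta$, tail parameters $(q,\kappa)$, integer weight $m\ge1$}
Set $J=\lfloor\log_2T\rfloor$ and $S_0=\X$\;
\For{$j=0$ \KwTo $J$}{
Obtain $A_j$ and $s_j$ from Lemma~\ref{lem:design} with $(S,n,m)=(S_j,2^j,m)$\;
Query the points of $A_j$ once, and halt when $T$ queries have been made in total\;
Let $\hat\mu_j$ be the GP mean of all data, with each observation of phase $j$ entered $m$ times\;
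Set $L_j=(J-j+1)L$ and $\omega_j=\bigl(\kappa L_j^{1/q}+\sqrt{(m-1)L_j}\bigr)s_j$\;
Set $S_{j+1}=\{x\in S_j:\hat\mu_j(x)\ge\max_{S_j}\hat\mu_j-2\omega_j\}$\;
}
\end{algorithm}

\begin{theorem}[Regret bound for elimination]
\label{thm:pe}
Under (\textbf{A3}), with probability at least $1-\delta$, Algorithm~\ref{alg:pe} satisfies
\[
R_T\le C(q)\Bigl(\frac{\kappa L^{1/q}}{\sqrt m}+\sqrt L\Bigr)\sqrt{\lambda T\,d(mT)}+2\kappa L^{1/q}\min\{T,\,1+8d(mT)\},
\]
where $C(q)=12\sum_{i\ge1}(i+1)^{1/q}2^{-i/2}$. For $m=1$ the noise need not be Gaussian.
\end{theorem}

\begin{proof}
Fix $j<J$ and $x\in\X$. Consider the auxiliary policy that follows the algorithm to the end of phase $j$ and then queries $A_j$ another $m-1$ times. It makes a deterministic number of queries. Let $\tilde\mu$ and $\tilde\sigma$ be its final GP mean and standard deviation. By (\textbf{A3}),
\[
|f(x)-\tilde\mu(x)|\le\kappa L_j^{1/q}\tilde\sigma(x)
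\]
except with probability $2e^{-L_j/2}$.

The estimates $\tilde\mu(x)$ and $\hat\mu_j(x)$ use the same weights, and these are determined before phase $j$. By symmetry, the $m$ copies of $A_j$ share one weight vector $w$, and $\lambda m\|w\|^2\le\tilde\sigma^2(x)$ by Eq.~\eqref{eq:var}. If $\varepsilon^{(i)}$ is the noise vector of the $i$th copy, then
\[
\hat\mu_j(x)-\tilde\mu(x)=\sum_{i=2}^mw^\top\bigl(\varepsilon^{(1)}-\varepsilon^{(i)}\bigr).
\]
This is zero for $m=1$. In general, given the earlier phases, it is a centered Gaussian with variance $\lambda m(m-1)\|w\|^2\le(m-1)\tilde\sigma^2(x)$. Its modulus exceeds $\sqrt{(m-1)L_j}\,\tilde\sigma(x)$ with probability at most $e^{-L_j/2}$. Also $\tilde\sigma\le s_j$ on $S_j$.

Apply (\textbf{A3}) once more, with $t=0$ and $u=L$, and take a union bound. Since $e^{-L/2}=\delta/(3N)\le1/6$, the total failure probability is at most $Ne^{-L/2}(2+3\sum_{i\ge1}6^{-i})\le\delta$. On the complementary event,
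\[
\max_\X|f|\le\kappa L^{1/q},\qquad |f-\hat\mu_j|\le\omega_j\ \text{ on }S_j\ \text{ for all }j<J .
\]
Hence $x^*$ is never eliminated, and every point of $S_{j+1}$ has regret at most $4\omega_j$.

Write $\bar d=d(mT)$. If $j<J$ and $2^j\ge2\bar d$, Lemma~\ref{lem:design} gives $s_j^2\le2\lambda\bar d/(m2^j)$. Phase $j+1$ then costs at most
\[
2^{j+3}\omega_j\le12(J-j+1)^{1/q}\bigl(\kappa L^{1/q}/\sqrt m+\sqrt L\bigr)\sqrt{\lambda2^j\bar d}.
\]
Summing over $j$ gives the first term. The other phases contain at most $\min\{T,1+8\bar d\}$ rounds in total, each with regret at most $2\kappa L^{1/q}$.
\end{proof}

\begin{corollary}[Cost of heavy predictive tails]
\label{cor:cost}
Algorithm~\ref{alg:pe} can be tuned to achieve each of the following with probability at least $1-\delta$. The implied constants depend only on $q$, $c$, $\kappa$ and $\lambda$.
\begin{enumerate}
\item[(i)] Under (\textbf{A2}), or only Eq.~\eqref{eq:mean},
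\[
R_T=O\Bigl(\sqrt{T\,(1+d(T))\log(N/\delta)}\Bigr).
\]
\item[(ii)] Under (\textbf{A3}), with $m=\lceil L^{2/q-1}\rceil$, we have $R_T=O\bigl(\sqrt{LT\,d(mT)}+L^{1/q}(1+d(mT))\bigr)$.
\item[(iii)] Under (\textbf{A3}) with an arbitrary noise law, $R_T=O\bigl(L^{1/q}\sqrt{T(1+d(T))}\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (ii) is a substitution. For (iii), take $m=1$ and use $\min\{T,z\}\le\sqrt{Tz}$. By Lemma~\ref{lem:tail}, Eq.~\eqref{eq:mean} implies (\textbf{A3}) with $(q,\kappa)$ replaced by $(2,1+\bar c)$. So (i) follows from (iii).
\end{proof}

Since $d(T)\le\min\{N,C_1\gamma_T/(2\lambda)\}$, part (i) replaces the factor $\log^{1/q}(NT/\delta)$ of Proposition~\ref{prop:source} by $\log^{1/2}(N/\delta)$. On a fixed domain, where $\gamma_T\asymp\log T$, the bound falls from order $\sqrt T(\log T)^{1/q+1/2}$ to order $\sqrt T$. Unlike Theorem~\ref{thm:ucb}, it requires the horizon to be known.

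\subsection{Heavy-Tailed Priors}
\label{sec:priors}

Under (\textbf{A4}), Eq.~\eqref{eq:var} shows that $(f(x)-\mu_t(x))/\sigma_t(x)$ obeys a $q$-exponential tail bound, up to constants, for every \emph{fixed} design. An adaptive design is correlated with $f$, and we compensate by widening the interval by a factor of order $\sqrt{\gamma_T}$. The proof reduces the problem to the misspecified setting of Bogunovic and Krause \cite{bogunovic}.

\begin{theorem}[Upper bound for sub-Weibull priors]
\label{thm:upper}
Assume (\textbf{A4}). Put $B=2\kappa L^{1/q}$ and
\[
\rho=B\sqrt{\gamma_T}\Bigl(\sqrt2+\sqrt{C_1/(4\lambda)}\Bigr)+\sqrt{2\gamma_T+L}.
\]
With probability at least $1-\delta$, the rule that maximizes $\mu_{t-1}+\rho\sigma_{t-1}$ satisfies
\[
R_T\le(\rho+B)\sqrt{C_1T\gamma_T}=O\bigl(L^{1/q}(1+\gamma_T)\sqrt T\bigr).
\]
\end{theorem}

\begin{proof}
Let $A$ and $s$ come from Lemma~\ref{lem:design} with $(S,n,m)=(\X,T,1)$. This design is deterministic and is used only in the analysis. Define $h(x)=w_A(x)^\top f_A$, where $f_A$ lists the values of $f$ on $A$. Then $h(x)=\phi_x^\top\theta$ for a random vector $\theta$ with
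\[
\|\theta\|^2=\sum_i\frac{a_i}{(a_i+\lambda)^2}(v_i^\top f_A)^2,
\]
where $(a_i,v_i)$ are the orthonormal eigenpairs of $K_A$. Take $p=L\ge2$. Minkowski's inequality in $L_{p/2}$ and (\textbf{A4}) give
\[
(\E\|\theta\|^p)^{2/p}\le\kappa^2p^{2/q}\sum_i\frac{a_i^2}{(a_i+\lambda)^2}\le\kappa^2p^{2/q}\sum_i\log(1+a_i/\lambda)\le2\kappa^2p^{2/q}\gamma_T .
\]
By (\textbf{A4}) and Eq.~\eqref{eq:var}, we also have $\|f(x)-h(x)\|_{L_p}\le\kappa p^{1/q}s$ for each $x$. Markov's inequality shows that, except with probability $(N+1)2^{-L}\le\delta/2$,
\[
\|\theta\|\le B\sqrt{2\gamma_T},\qquad\max_\X|f-h|\le Bs .
\]

Now let $x_1,x_2,\dots$ be the actual queries and put $V_t=\lambda I+\sum_{i\le t}\phi_{x_i}\phi_{x_i}^\top$. The self-normalized bound \cite[Theorem~1]{abbasi} states that, with probability at least $1-\delta/2$, for all $t$,
\[
\Bigl\|V_t^{-1/2}\sum_{i\le t}\varepsilon_i\phi_{x_i}\Bigr\|^2\le\lambda\bigl(\log\det(V_t/\lambda)+2\log(2/\delta)\bigr).
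\]
For $t\le T$, the weights of $\mu_t(x)$ are $w_i=\phi_x^\top V_t^{-1}\phi_{x_i}$. Split $f(x)-\mu_t(x)$ into the contributions of $h$, of $f-h$ and of the noise. By Eq.~\eqref{eq:var} and the Cauchy--Schwarz inequality, their moduli are at most
\[
\|\theta\|\,\sigma_t(x),\qquad Bs\bigl(1+\sqrt{T/\lambda}\,\sigma_t(x)\bigr),\qquad\sqrt{2\gamma_T+L}\,\sigma_t(x).
\]
Since $s^2\le C_1\gamma_T/(4T)$, the sum is at most $\rho\sigma_t(x)+Bs$. Round $t$ therefore has regret at most $2\rho\sigma_{t-1}(x_t)+2Bs$, and Eq.~\eqref{eq:potential} completes the proof.
\end{proof}

For bounded RKHS norm, elimination improves a bound of the form $\gamma_T\sqrt T$ to $\sqrt{T\gamma_T}$. Under (\textbf{A4}) no algorithm can do so.

\begin{theorem}[Lower bound for sub-Weibull priors]
\label{thm:lower}
There are absolute constants $c_0>0$ and $D_0$ with the following property. Let $q\in(0,2]$, $\alpha=\min\{1,\frac12+\frac1{2q}\}$ and $\lambda=1$. For all integers $D\ge D_0$ and $T\ge D^{12}$, there are a domain with $N\le D^4$, a kernel with $\gamma_T\le3D\log T$, and a prior satisfying (\textbf{A4}) with $\kappa=1$, such that every policy has
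\[
\Pr\Bigl(R_T\ge c_0\,D^\alpha\sqrt T/\log D\Bigr)\ge\tfrac12 ,
\]
even if it knows the prior.
\end{theorem}

The construction hides a spike among nearly orthogonal features, as in lower bounds for misspecified linear bandits \cite{du,lattimore}. The new step is to cancel the linear signal only on a random set $S$. This set is the maximizer set of a function in dimension $O(D)$, so the learner is forced to stay in it. Yet two independent copies of $S$ overlap so little that the cancellation satisfies (\textbf{A4}).

\begin{proof}
Assumption (\textbf{A4}) with $q=1$ implies (\textbf{A4}) for all $q<1$, so assume $1\le q\le2$. Below, $C$ denotes absolute constants. For a small absolute constant $c'\in(0,1]$, put
\[
n=\bigl\lfloor c'D^{1+1/q}/\log^2D\bigr\rfloor,\qquad\Delta=\tfrac14\sqrt{n/T}.
\]
We take $D_0$ large after choosing $c'$, so that in particular $4\le n\le D^2$.

\textbf{Step 1: a graph and a set of vectors.} There is a bipartite multigraph with $D$ vertices on each side and edges $(a_\ell,b_\ell)$, $\ell\in[n]$, in which the number $Y(W)$ of edges inside any vertex set $W$ satisfies
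\begin{equation}
Y(W)\le2n\bigl(|W|/(2D)\bigr)^2+2|W|\log(2D).
\label{eq:graph}
\end{equation}
Indeed, for independent uniform edges, $\E e^{Y(W)}\le\exp(2n(|W|/(2D))^2)$. So Eq.~\eqref{eq:graph} fails for a given nonempty $W$ with probability at most $(2D)^{-2|W|}$, and these bounds sum to less than $1$.

There are also unit vectors $u_1,\dots,u_n\in\R^D$ with $|u_\ell^\top u_{\ell'}|\le4\sqrt{(\log D)/D}$ for $\ell\ne\ell'$. Normalized random sign vectors have this property with positive probability, since by Hoeffding's inequality each pair fails with probability at most $2D^{-8}$.

\textbf{Step 2: the kernel.} Let $\X=[n]\times\mathbb Z_D\times\mathbb Z_D$ and $\chi(i)=(\cos\frac{2\pi i}D,\sin\frac{2\pi i}D)$. Regard $\R^{4D}$ as having one block $\R^2$ for each vertex. For $x=(\ell,i,j)$, let $\psi_x\in\R^{4D}$ equal $\chi(i)$ in block $a_\ell$, $\chi(j)$ in block $b_\ell$, and zero elsewhere. With $x'=(\ell',i',j')$, define
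\[
k(x,x')=\tfrac14\psi_x^\top\psi_{x'}+\tfrac14u_\ell^\top u_{\ell'}+\tfrac DT\,\mathbf 1\{x=x'\}.
\]
Then $k(x,x)\le1$. The Gram matrix of any $T$ points is a sum $P+Q$ of positive semidefinite matrices with $\operatorname{rank}P\le5D$, $\tr P\le T$ and $\tr Q=D$. Since $\log\det(I+P+Q)\le\log\det(I+P)+\tr Q$, we get $2\gamma_T\le5D\log(1+T)+D\le6D\log T$.

\textbf{Step 3: the prior.} Draw a uniform label $z_a\in\mathbb Z_D$ for each vertex $a$, and a uniform edge $\ell^*\in[n]$, all independently. Let
\[
S=\{(\ell,z_{a_\ell},z_{b_\ell}):\ell\in[n]\}.
\]
Set $f=f_0+f_1-f_2$, where for $x=(\ell,i,j)$,
\begin{align*}
f_0(x)&=D^{-1}\bigl(\chi(i)^\top\chi(z_{a_\ell})+\chi(j)^\top\chi(z_{b_\ell})\bigr),\\
f_1(x)&=\Delta\,u_\ell^\top u_{\ell^*},\\
f_2(x)&=f_1(x)\,\mathbf 1\{x\in S,\ \ell\ne\ell^*\}.
\end{align*}
On $S$ we have $f_0=2/D$ and $f=f_0+\Delta\mathbf 1\{\ell=\ell^*\}$. Off $S$ we have $|f-f_0|\le\Delta$, and $f_0\le2/D-8/D^3$ because $1-\cos(2\pi/D)\ge8/D^2$. Thus $x^*$ is the point of $S$ with $\ell=\ell^*$. The other points of $S$ have regret $\Delta$, and points outside $S$ have regret at least $8/D^3\ge\Delta$.

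\textbf{Step 4: the prior satisfies (A4).} Fix $v\in\R^\X$. By the definition of $k$,
\[
\|v\|_K^2=\tfrac14\Bigl\|\sum_xv_x\psi_x\Bigr\|^2+\tfrac14\Bigl\|\sum_{x=(\ell,i,j)}v_xu_\ell\Bigr\|^2+\tfrac DT\|v\|^2 .
\]
Hence $|v^\top(f_0+f_1)|\le(2\sqrt{2/D}+2\Delta)\|v\|_K\le\frac12\|v\|_K$.

Now condition on $\ell^*$. Then $v^\top f_2=\tilde v^\top\mathbf 1_S$ for a deterministic vector $\tilde v$ with
\begin{equation}
\|\tilde v\|^2\le\frac{16\Delta^2\log D}D\|v\|^2\le\frac{n\log D}{D^2}\|v\|_K^2 .
\label{eq:vtilde}
\end{equation}
Let $S'$ be an independent copy of $S$, with labels $z'$. For even $p$, the Cauchy--Schwarz inequality for tensors gives
\begin{equation}
\E(\tilde v^\top\mathbf 1_S)^p=\bigl\langle\tilde v^{\otimes p},\E\mathbf 1_S^{\otimes p}\bigr\rangle\le\|\tilde v\|^p\bigl(\E|S\cap S'|^p\bigr)^{1/2}.
\label{eq:overlap}
\end{equation}
Here $|S\cap S'|=Y(W)$ for $W=\{a:z_a=z'_a\}$. The size $|W|$ is binomial with parameters $2D$ and $1/D$. Thus $\E e^{|W|}\le e^4$, and the $L_r$ norm of $|W|$ is at most $Cr$ for all $r\ge1$. Since $1\le2/q\le2$ and $|W|\le2D$ is an integer, Eq.~\eqref{eq:graph} implies
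\[
Y(W)\le2|W|^{2/q}\bigl(nD^{-2/q}+\log(2D)\bigr).
\]
Therefore $\|Y(W)\|_{L_p}\le Cp^{2/q}(nD^{-2/q}+\log D)$. Combining this with Eqs.~\eqref{eq:vtilde} and \eqref{eq:overlap}, and averaging the $p$th moments over $\ell^*$, we obtain
\[
\|v^\top f_2\|_{L_p}^2\le Cp^{2/q}\Bigl(\frac{n^2\log D}{D^{2+2/q}}+\frac{n\log^2D}{D^2}\Bigr)\|v\|_K^2\le2Cc'p^{2/q}\|v\|_K^2 .
\]
Rounding a real $p\ge2$ up to an even integer changes only the constant. For small $c'$ we get $\|v^\top f_2\|_{L_p}\le\frac12p^{1/q}\|v\|_K$, and (\textbf{A4}) holds with $\kappa=1$.

\textbf{Step 5: the regret.} Condition on the labels and reveal them to the policy. More than $T/n$ queries outside $S$ cost at least $8T/(nD^3)$, which is at least $\sqrt{nT}$ because $n\le D^2$ and $T\ge D^{12}$. So on the event $R_T<T\Delta/2=\sqrt{nT}/8$, the policy makes at most $T/n$ queries outside $S$ and queries $x^*$ more than $T/2$ times.

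Modify the policy so that, as soon as it would exceed $T/n$ queries outside $S$, it repeats a fixed point of $S$ until the end. This changes nothing on the event above. Let $T_\ell$ count the queries of the modified policy at the point of $S$ with index $\ell$. Let $\mathbb P_\ell$ be the law of its history when $\ell^*=\ell$, and let $\mathbb P_0$ be the law when the objective is $f_0$. By the chain rule for relative entropy,
\[
\frac1n\sum_\ell\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\ell)\le\frac1n\sum_\ell\frac{\Delta^2}2\Bigl(\E_0T_\ell+\frac Tn\Bigr)\le\frac{\Delta^2T}n=\frac1{16}.
\]
The events $\{T_\ell>T/2\}$ are disjoint. Pinsker's and Jensen's inequalities therefore give
\[
\frac1n\sum_\ell\mathbb P_\ell(T_\ell>T/2)\le\frac1n+\frac1{\sqrt{32}}<\frac12 .
\]
Hence the original policy has $R_T\ge\sqrt{nT}/8\ge c_0D^\alpha\sqrt T/\log D$ with probability at least $1/2$.
\end{proof}

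Since $D\ge\gamma_T/(3\log T)$, Theorems~\ref{thm:upper} and \ref{thm:lower} show that the worst-case regret under (\textbf{A4}) is $\tilde\Theta(\gamma_T\sqrt T)$ for $q\le1$. For every $q\le2$ we have $\alpha\ge3/4$. At $T=D^{12}$ the lower bound thus exceeds the bound of Proposition~\ref{prop:source} by a factor $\tilde\Omega(D^{1/4})$, so no power of $\log T$ can account for the difference.

\section{Examples}
\label{sec:examples}

We give priors that meet each assumption and then evaluate the bounds for common kernels. The examples are analytical, and we report no simulations.

\subsection{Non-Gaussian Objectives}
\label{sec:objectives}

\textbf{Tilted GPs.} Let $f(x)=\phi_x^\top\theta$, where $\theta$ has density proportional to $e^{-\|\theta\|^2/2+G(\theta)}$ and $G$ is $c$-Lipschitz. Let $\Sigma_t\preceq I$ be the inverse matrix in Eq.~\eqref{eq:var}. Gaussian integration by parts gives $\E[f(x)\mid\calD_t]-\mu_t(x)=\phi_x^\top\Sigma_t\E[\nabla G\mid\calD_t]$. Since $\|\Sigma_t\phi_x\|\le\sigma_t(x)$, Eq.~\eqref{eq:mean} holds.

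\textbf{Corrupted GPs.} Let $f=g+h$, where $g\sim\mathcal N(0,K)$ and the independent corruption $h$ has RKHS norm satisfying $\Pr(\|h\|_k>u^{1/q})\le e^{-u/2}$. Given $h$, the values $y_t-h(x_t)$ are ordinary GP data. By Eq.~\eqref{eq:var},
\[
|f(x)-\mu_t(x)|\le(|Z|+\|h\|_k)\,\sigma_t(x)
\]
for a standard normal $Z$, under any policy. So (\textbf{A3}) holds with $\kappa=2$.

\textbf{Random series.} Let $f(x)=\phi_x^\top\zeta$, where the coordinates of $\zeta$ are independent standard $q$-exponential variables. Their odd moments vanish. For even $r\le p$ we have $\|\zeta_j\|_{L_r}\le Cp^{1/q-1/2}\|Z\|_{L_r}$, with $C$ depending only on $q$. Expanding $(v^\top f)^p$ for even $p$ and comparing term by term with Gaussian coefficients gives (\textbf{A4}).

\subsection{Common Kernels}

\textbf{Smooth kernels.} Let $\X\subset[0,1]^r$, with $N$ and $1/\delta$ at most polynomial in $T$. For the squared exponential kernel, $\gamma_n=O(\log^{r+1}n)$ \cite{srinivas}. Corollary~\ref{cor:cost}(ii) then gives $R_T=O(\sqrt{T\log^{r+2}T})$ for every $q$, even under (\textbf{A3}). For the Mat\'ern-$\nu$ kernel, $\gamma_n=O(n^a)$ with $a=r/(2\nu+r)$; see \cite[Table~1]{ma}. We obtain
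\[
R_T=O\bigl(T^{(1+a)/2}(\log T)^{1/2+a(1/q-1/2)}\bigr),
\]
so the exponent $1/q-1/2$ of the tail cost in \cite{suwandi} is multiplied by $a<1$.

\textbf{Independent points.} Let $K=I$, $\lambda=1$ and $N=T^2$, with $\delta$ fixed. Then $d(T)\le T$ and $L\asymp\log T$. First take $f=g\sim\mathcal N(0,I)$, which satisfies Eq.~\eqref{eq:mean} with $c=0$. With probability tending to $1$, its maximum is $(2+o(1))\sqrt{\log T}$. The values at newly queried points are i.i.d.\ standard normal, so none exceeds $(\sqrt2+o(1))\sqrt{\log T}$. Every policy therefore has regret $\Omega(T\sqrt L)$, and Corollary~\ref{cor:cost}(i) cannot be improved in general.

Next let $q<2$, and add to $g$ a spike $h$ of height $(2\log N)^{1/q}$ at an independent uniform point. Because $K$ is diagonal, the bound for corrupted GPs holds with $|h(x)|$ in place of $\|h\|_k$. Since $\Pr(h(x)\ne0)=1/N$, (\textbf{A3}) holds with $\kappa=2$. A policy finds the spike with probability at most $T/N$, so its regret is $\Omega(TL^{1/q})$ with probability tending to $1$. Thus Corollary~\ref{cor:cost}(iii) is also tight in the worst case, and part (i) does not extend to (\textbf{A3}).

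\section{Conclusion}
\label{sec:conclusion}

The price of a $q$-exponential tail depends on where the tail bound is assumed. If it holds given the data, as in \cite{suwandi}, the Gaussian rate is attainable for every $q$. If it holds on average along every policy, the price is at most of order $\log^{1/q-1/2}(N/\delta)$, and it is smaller for smooth kernels. If it holds only for the prior, the worst-case price is polynomial in $\gamma_T$, and it equals $\sqrt{\gamma_T}$ up to logarithms when $q\le1$. For $1<q\le2$ in this last setting, we have shown only that the optimal exponent of $\gamma_T$ in the regret lies between $\frac12+\frac1{2q}$ and $1$. Its exact value remains open.

\end{document}
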